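# A Short Proof of Fast Multiplication by Group Equivariant Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant weight matrices between tensor powers of $\mathbb{R}^n$ are very large, yet they can be applied to a vector quickly. Pearce-Crump and Knottenbelt showed this for the symmetric, orthogonal, symplectic and special orthogonal groups by rewriting diagrams in monoidal categories. We prove their theorem for all four groups at once with one identity and one count. The identity shows that a spanning matrix sorts the input coordinates into disjoint signed sums and then copies these sums, up to sign, into the output. Counting the terms recovers all of their bounds and improves the bound for the special orthogonal group. We also show that the resulting number of additions is the smallest possible.

## 1. Introduction

One way to build a symmetry into a neural network is to take tensor powers of $\mathbb{R}^n$ as its layers and to require its weight matrices to be equivariant. For the groups $S_n$, $O(n)$, $Sp(n)$ and $SO(n)$, these weight matrices are linear combinations of explicit matrices that are indexed by diagrams. A matrix from $(\mathbb{R}^n)^{\otimes k}$ to $(\mathbb{R}^n)^{\otimes l}$ has $n^{l+k}$ entries, so applying it entry by entry soon becomes impractical.

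The main result of Pearce-Crump and Knottenbelt (2024), recalled as Theorem 5 below, is that each of these spanning matrices can be applied at a much lower cost. Their proof first sets up a monoidal functor for each group, relying on work of Lehrer and Zhang for $SO(n)$. It then factors a diagram into two permutations and a planar normal form, evaluates that form block by block in a chosen order, and tracks the intermediate tensors group by group.

We show that none of these steps is needed. Every entry of a spanning matrix is the product of a sign that depends on the row, a sign that depends on the column, and a single Kronecker delta. Hence the multiplication can be performed while using each input coordinate *at most once*, and it only remains to count the coordinates that are used. The argument needs nothing beyond the definition of the matrices.

Section 2 discusses earlier work, and Section 3 defines the matrices and states the theorem. The whole proof consists of Proposition 7 in Section 4, Theorem 9 in Section 5.1, and the substitutions in Section 5.2. Sections 5.3 and 5.4 treat optimality and general weight matrices, and Section 6 concludes.

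## 2. Related Work

The theorem that we reprove is due to Pearce-Crump and Knottenbelt (2024), and an earlier version of their algorithm appears in Pearce-Crump (2023b). We know of no other proof that covers all four groups.

For the symmetric group, direct methods are well established. They include the pooling and broadcasting of Albooyeh et al. (2019), the sum, transfer and broadcast operations of Pan and Kondor (2022), and the Kronecker product algorithm of Godfrey et al. (2023). The closest to ours is the index formula of Zhou et al. (2024, Section 3.2), which assigns one variable to each block and sums over the variables that occur only in the input. For $S_n$, and hence for $O(n)$, our algorithm reduces to that formula, and we claim no novelty for it in those cases. Our contribution is to allow signs and set-valued variables, so that one formula also absorbs the symplectic form and the determinant, and to derive from it a single exact operation count.

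The ingredients are classical. Splitting a diagram into a top half and a bottom half is familiar from cellular algebras (Graham and Lehrer, 1996). Our identity for the determinant is the coordinate description of the Hodge star. Our lower bound is a folklore count of operands; see Kaminski et al. (1986) for related results on the number of additions in a matrix–vector product.

## 3. Background

Throughout, $G(n)$ is one of $S_n$, $O(n)$, $Sp(n)$ and $SO(n)$, and $[n] = \{1,\dots,n\}$.

### 3.1 Layer Spaces and Diagrams

The group $G(n)$ acts on $(\mathbb{R}^n)^{\otimes k}$ by acting on every factor. A vector $v$ in this space has coordinates $v_J$ for $J \in [n]^k$. A linear map $M$ from it to $(\mathbb{R}^n)^{\otimes l}$ has entries $M_{I,J}$ for $I \in [n]^l$ and $J \in [n]^k$.

For $Sp(n)$ we have $n = 2m$, and the elements of $[n]$ are renamed $1, 1', \dots, m, m'$. The symplectic form is given by $\epsilon_{x,x'} = -\epsilon_{x',x} = 1$ for $x \in [m]$, with all other entries equal to zero.

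**Definition 1.** A **diagram** for $G(n)$ has a top row of vertices $1,\dots,l$ and a bottom row of vertices $l+1,\dots,l+k$, which are divided into **blocks** as follows.

- For $S_n$, the blocks form any set partition of the vertices.
- For $O(n)$ and $Sp(n)$, they form a partition into pairs. This is a **Brauer diagram**.
- For $SO(n)$, either the diagram is a Brauer diagram, or exactly $n$ vertices are **free** and the others are partitioned into pairs. We do not count free vertices as blocks.

A block is a **top block** or a **bottom block** if it lies within that row, and a **through block** otherwise. We write $b$ for the number of bottom blocks, $d$ for the number of through blocks, and $s$ and $f$ for the numbers of free vertices in the top and bottom rows. Thus $f = n-s$ if there are free vertices, and $f = 0$ if there are none.

### 3.2 Spanning Matrices

For a tuple $X$ of integers, let $\operatorname{sgn}(X)$ be $0$ if $X$ has a repeated entry, and the sign of the permutation that sorts $X$ otherwise. In particular, $\operatorname{sgn}(X) = \det(e_{x_1},\dots,e_{x_n})$ for $X \in [n]^n$.

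**Definition 2.** The **spanning matrix** $M$ of a diagram is defined as follows. Label the top row by $I$ and the bottom row by $J$. Then $M_{I,J}$ is the product of the following factors.

- Each block contributes $1$ if all of its labels agree, and $0$ otherwise. The exception is a top or bottom block for $Sp(n)$, which contributes $\epsilon_{x,y}$, where $x,y$ are its labels from left to right.
- The free vertices, if there are any, together contribute $\operatorname{sgn}(T,B)$, where $T$ and $B$ list their top and bottom labels from left to right.

These are the matrices $D_\pi$, $E_\beta$, $F_\beta$ and $H_\alpha$ of Pearce-Crump and Knottenbelt (2024, Section 3.3). Reading a symplectic pair in the opposite direction would only replace $M$ by $-M$.

**Example 3.** We borrow their example for $SO(3)$, in which $l = 4$ and $k = 5$. The vertices $1,5,6$ are free, and the blocks are $\{2,3\}$, $\{4,7\}$ and $\{8,9\}$. Hence $b = d = 1$, $f = 2$, and
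$$
M_{I,J} = \operatorname{sgn}(i_1,j_1,j_2)\,\delta_{i_2,i_3}\,\delta_{i_4,j_3}\,\delta_{j_4,j_5}.
$$

The next result explains the name of these matrices. We use it only in Section 5.4, to describe the form in which a general weight matrix is given.

**Theorem 4** (Godfrey et al., 2023, Theorem 5.4; Pearce-Crump, 2023a, Theorems 6.5–6.7). *The spanning matrices of the diagrams for $G(n)$ span the space of $G(n)$-equivariant linear maps $(\mathbb{R}^n)^{\otimes k} \to (\mathbb{R}^n)^{\otimes l}$.*

### 3.3 The Fast Multiplication Theorem

Following Pearce-Crump and Knottenbelt, we measure **cost** in arithmetic operations on coordinates, with no charge for indexing or copying. A copy may carry a sign, as it does in their analysis of $Sp(n)$. Remarks 11 and 12 examine both conventions. Their main result collects the following bounds.

**Theorem 5** (Pearce-Crump and Knottenbelt, 2024, Section 5.2). *Given a diagram for $G(n)$ with spanning matrix $M$, and a vector $v \in (\mathbb{R}^n)^{\otimes k}$, the product $Mv$ can be computed at the following cost.*

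1. *For $S_n$, the cost is $\mathcal{O}(n^k)$. More precisely, it is zero if there is no bottom block, and $\mathcal{O}(n^{k-h+1})$ if the largest bottom block has $h$ vertices.*
2. *For a Brauer diagram for $O(n)$, $Sp(n)$ or $SO(n)$, the cost is $\mathcal{O}(n^{k-1})$.*
3. *For a diagram for $SO(n)$ with free vertices, the cost is $\mathcal{O}\big(n^{k-(n-s)}(n!+n^{s-1})\big)$.*

## 4. Spanning Matrices from Signs and Keys

We now isolate the one property of the spanning matrices that makes them cheap to apply.

**Definition 6.** A function of $(I,J)$ is **separated** if it can be written as
$$
\sigma(I)\,\tau(J)\,\delta_{p(I),\,q(J)}, \tag{1}
$$
where the **signs** $\sigma,\tau$ take values in $\{0,1,-1\}$ and the **keys** $p,q$ take values in a common set.

For a tuple $X$ with entries in $[n]$, we write $\{X\}$ for its set of entries and $X^c$ for $[n]\setminus\{X\}$. Inside $\operatorname{sgn}$, a set is listed in increasing order. We write $\mathbf{1}[P]$ for $1$ if $P$ holds and $0$ otherwise.

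**Proposition 7.** *For every spanning matrix $M$, the function $M_{I,J}$ is separated. Its signs are the products, and its keys are the lists, of the following contributions from its factors.*

| Factor | $\sigma(I)$ | $\tau(J)$ | $p(I)$ | $q(J)$ |
|---|---|---|---|---|
| top block | the factor itself | $1$ | none | none |
| bottom block | $1$ | the factor itself | none | none |
| through block | $\mathbf{1}[\text{its top labels agree}]$ | $\mathbf{1}[\text{its bottom labels agree}]$ | its first top label | its first bottom label |
| free vertices | $\operatorname{sgn}(T)$ | $\operatorname{sgn}(B^c,B)$ | $\{T\}$ | $B^c$ |

**Proof.** Two lists are equal exactly when their corresponding entries are equal. Hence a product of expressions of the form (1) again has that form, and it is enough to check each row of the table. The first three rows restate Definition 2. The last row is the identity
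$$
\operatorname{sgn}(T,B) = \operatorname{sgn}(T)\,\operatorname{sgn}(B^c,B)\,\delta_{\{T\},\,B^c}. \tag{2}
$$
If $\{T\} \ne B^c$, then $(T,B)$ is not a permutation of $[n]$, and both sides vanish. If $\{T\} = B^c$, then the $n$ entries of $(T,B)$ cover $[n]$, so they are distinct. Sorting $T$ then turns $(T,B)$ into $(B^c,B)$ and multiplies its sign by $\operatorname{sgn}(T)$. ∎

**Example 8.** In Example 3 we have $B = (j_1,j_2)$, and the table gives
$$
\begin{aligned}
\sigma(I) &= \delta_{i_2,i_3}, & p(I) &= (i_4,\{i_1\}),\\
\tau(J) &= \delta_{j_4,j_5}\operatorname{sgn}(B^c,B), \qquad & q(J) &= (j_3,B^c).
\end{aligned}
$$

## 5. Computing with Equivariant Weight Matrices

### 5.1 Multiplication Algorithm

Proposition 7 gives one algorithm for all four groups.

> **Algorithm 1: SumAndCopy**
>
> **Inputs:** a diagram for $G(n)$, with signs and keys as in Proposition 7, and a vector $v \in (\mathbb{R}^n)^{\otimes k}$.
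>
> 1. For each $J$ with $\tau(J) \ne 0$, add the term $\tau(J)v_J$ to a sum $u_{q(J)}$. The first term of each sum is simply stored, and an empty sum is $0$.
> 2. For each $I$, set $w_I = \sigma(I)\,u_{p(I)}$.
>
> **Output:** $w \in (\mathbb{R}^n)^{\otimes l}$.

**Theorem 9.** *Let*
$$
r = n^d\binom{n}{f}, \qquad c = n^{b+d}\binom{n}{f}f!.
$$
*Algorithm 1 returns $Mv$, and its cost is exactly $c-r$ additions and subtractions.*

**Proof.** By Proposition 7,
$$
(Mv)_I = \sigma(I)\sum_{J\,:\,q(J) = p(I)}\tau(J)\,v_J = \sigma(I)\,u_{p(I)} = w_I.
$$

By the table, $\tau(J) \ne 0$ exactly when each bottom block has a non-zero factor, the bottom labels of each through block agree, and $B$ has no repeated entry. The key of such a $J$ amounts to one label for each through block together with the $f$-element set $\{B\}$, so $r$ keys occur.

Given the key, it remains to choose the order of $B$ and the first label of each bottom block, which determines the other labels of that block. Hence Step 1 forms $r$ sums of $n^b f!$ terms each, at a cost of $r(n^b f!-1) = c-r$. Step 2 only writes zeros and signed copies. ∎

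**Example 10.** In Example 3 there are nine sums of six terms each, such as
$$
u_{(x,\{1\})} = \sum_{j\in[3]}\big(v_{2,3,x,j,j}-v_{3,2,x,j,j}\big).
$$
The output has $w_{t,y,y,x} = u_{(x,\{t\})}$, and its other coordinates are zero. The cost is $45$.

### 5.2 Time Complexity

**Proof of Theorem 5.** We substitute into Theorem 9.

*Symmetric group $S_n$.* Here $f = 0$, so the cost is $n^{b+d}-n^d$. This is zero if $b = 0$. Otherwise, $b+d$ disjoint blocks meet the bottom row, and one of them occupies $h \ge 1$ of its $k$ vertices. Hence $b+d \le k-h+1$, and $c \le n^{k-h+1} \le n^k$.

*Brauer diagrams for $O(n)$, $Sp(n)$ and $SO(n)$.* The same calculation applies with $h = 2$. Either the cost is zero or $c \le n^{k-1}$.

*Diagrams for $SO(n)$ with free vertices.* Here $f = n-s$ and $k = 2b+d+f$, so
$$
c = n^{k-(n-s)-b}\,\frac{n!}{s!} \le n^{k-(n-s)}\,n!. \tag{3}
$$
This proves all three bounds. ∎

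Equation (3) improves the third bound: it removes the term $n^{s-1}$ and divides what remains by $n^b s!$. Moreover, every diagram for every one of the groups satisfies
$$
c \le n^{b+d+f} \le n^k, \tag{4}
$$
so the saving over the naïve cost $n^{l+k}$ is always a factor of at least $n^l$.

**Remark 11.** Charging for changes of sign adds at most $c$ operations to Step 1. It adds at most $r$ to Step 2, since each sum needs to be negated only once. The total is then at most $2c$, and the proof above bounds $c$ itself except when there are neither bottom blocks nor free vertices. In that case, the only signs come from the top blocks for $Sp(n)$, and these are also free of charge in the original analysis.

**Remark 12.** No work is hidden in the indexing. For fixed $k$ and $l$, each sign and key is obtained with a bounded number of operations on labels, since $n \le l+k$ whenever there are free vertices. Even if all indexing and copying is charged, Algorithm 1 therefore takes time $\mathcal{O}(n^k+n^l)$, which is linear in the size of its input and output.

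### 5.3 Optimality

Pearce-Crump and Knottenbelt argue informally that their steps are arranged optimally. For Algorithm 1 we can prove a precise statement. A **straight-line program** for $Mv$ is a list of values that includes every coordinate of $Mv$. Each value in the list is a coordinate of $v$, a constant, or an arbitrary function of one or two earlier values.

**Proposition 13.** *Every straight-line program for $Mv$ has at least $c-r$ steps with two operands.*

**Proof.** Each of the $r$ keys in Step 1 equals $p(I)$ for some $I$ with $\sigma(I) \ne 0$. Indeed, label the through blocks and the free top vertices as the key prescribes, and give each top block any labels for which its factor is non-zero. Hence each of the $r$ sums is, up to sign, a coordinate of $Mv$.

Keep only these $r$ values and the values from which they are computed. The sums together depend on $c$ coordinates of $v$, so all of those coordinates remain. Suppose that $g_1$ steps with one operand and $g_2$ steps with two operands remain. Every remaining value other than the $r$ chosen ones is an operand of a remaining step. Therefore
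$$
c+g_1+g_2-r \le g_1+2g_2,
$$
which gives $g_2 \ge c-r$. ∎

**Example 14.** Evaluating one block at a time need not attain this minimum. For the $O(n)$-invariant map $v \mapsto \sum_{i,j}v_{i,i,j,j}$, the algorithm of Pearce-Crump and Knottenbelt uses $(n-1)(n^2+1)$ additions, whereas Algorithm 1 uses $n^2-1$.

### 5.4 General Weight Matrices

By Theorem 4, every equivariant weight matrix has the form $W = \sum_{\nu=1}^N\lambda_\nu M_\nu$. Here $N$ is at most the number of set partitions of $[l+k]$, which does not depend on $n$. As in the original work, we extend the algorithm by linearity, and the $N$ terms can be computed in parallel. We also count the cost of combining them.

**Corollary 15.** *Given the weights $\lambda_\nu$, the product $Wv$ can be computed at a cost of at most $N(n^k+n^l)$.*

**Proof.** Run Algorithm 1 for each $M_\nu$, multiplying its $r$ sums by $\lambda_\nu$ between the two steps. By (4), each run costs $(c-r)+r \le n^k$. Adding the $N$ outputs costs at most $(N-1)n^l$. ∎

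**Remark 16.** The bounds in Theorem 5 necessarily concern one spanning matrix at a time, because the term $n^l$ in Corollary 15 cannot be dropped in general. For $k = 1$ and $l \ge 2$, consider the $S_n$-equivariant map $(Wv)_I = v_{i_1}+\dots+v_{i_l}$. Its $\binom{n}{l}$ coordinates with $i_1 < \dots < i_l$ differ from one another and from the inputs, even up to sign, so each requires an operation of its own.

## 6. Conclusion

The fast multiplication theorem for $S_n$, $O(n)$, $Sp(n)$ and $SO(n)$ follows from the fact that every spanning matrix has entries of the form $\sigma(I)\tau(J)\delta_{p(I),q(J)}$. This form can be checked one factor at a time, wherever the vertices lie, so diagrams never need to be composed or rearranged. It gives a two-step algorithm whose cost, $n^d\binom{n}{f}(n^b f!-1)$, is the exact minimum for every spanning matrix of all four groups.
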